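\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rhoSt}{\rho_{\mathrm{St}}}
\newcommand{\rhoca}{\rho_{\mathrm{mSt}}}
\newcommand{\psica}{\psi_{\mathrm{mSt}}}
\newcommand{\rhomix}{\rho_{\mathrm{mGG}}}
\newcommand{\psimix}{\psi_{\mathrm{mGG}}}
\newcommand{\Wbar}{\overline{W}}
\DeclareMathOperator{\Poisson}{Poisson}

\begin{document}
\title{A Short Proof of Extreme Sparsity for Mixed Generalized Gamma Networks}
\author{Claude}
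\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completely random measures with rapidly varying Laplace exponent generate Caron--Fox graphs with barely more edges than nodes. Kilian, Guedj and Caron constructed a tractable measure of this kind, the mixed generalized gamma process, and found the almost sure growth of the numbers of edges, of nodes, and of nodes of each degree. Their proof rests on the general asymptotic theory of graphex processes. We give a short, self-contained proof of these results, with the same constants and for the same parameters. Each count has order $t^2$ up to logarithms, where $t$ is the size parameter, so rough estimates suffice. One gamma integral gives the means of the node counts, and one deletion argument bounds all the variances. No theorem on regular variation is needed. The proof also yields an explicit approximation of every count, with almost sure error $O(t^{7/4})$.
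\end{abstract}

\section{Introduction}
\label{sec:intro}

Completely random measures (CRMs) supply the random weights behind many Bayesian nonparametric models for partitions, features and networks \citep{Kingman1967,Lijoi2010,Caron2017}. The growth of these structures can be read off the Laplace exponent $\psi$ of the measure. If $\psi(t)\sim t^\alpha\ell(t)$ at infinity, with $\ell$ slowly varying, then $\alpha\in[0,1]$ is called the index of variation. The boundary case $\alpha=1$ is known as rapid variation \citep{Gnedin2007}.

\citet{Kilian2025} reached this boundary with their mixed generalized gamma (mGG) CRM. Their main result describes the associated Caron--Fox graph of size $t$. Its numbers of nodes, of edges, and of nodes of degree $j\geq2$ satisfy, almost surely,
\begin{equation}
N_t\sim\frac{Ct^2}{\log t},\qquad N_t^{(e)}\sim\frac{\Wbar t^2}{2},\qquad N_{t,j}\sim\frac{Ct^2}{j(j-1)\log^2t},
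\label{eq:intro}
\end{equation}
with explicit constants $C$ and $\Wbar$. The number of edges is therefore of order $N_t\log N_t$.

To prove this, they determine the behavior of the L\'evy measure near zero by a Tauberian theorem and Karamata's theorem, and then invoke the results of \citet{Caron2023} on graphex processes. Most of the work lies in the latter paper, which finds the means by further arguments of regular variation and bounds the variance of each type of count separately. More recently, \citet{Xu2026} bounded the variances of the node and edge counts by combining two functional inequalities. Their bound is the closest precedent for our variance estimate, but it does not cover the degree counts.

In this article we prove \eqref{eq:intro} directly. All three quantities lie within logarithmic factors of $t^2$, so any error of order $t^{2-\delta}$ can be discarded. With this much room, the expected degree of a node can be replaced by a linear function of its weight, and the exponential tilting can be removed. What remains is a gamma integral. For the variances, it is enough to know that deleting an edge changes at most two degrees. Beyond elementary probability, the only results quoted without proof are three textbook facts about Poisson processes. Table~\ref{tab:comparison} compares the two proofs.

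Section~\ref{sec:model} recalls the mGG CRM, and Section~\ref{sec:properties} gives its analytic properties. Section~\ref{sec:graphs} states the results on graphs and the sharper estimate that implies them. Section~\ref{sec:discussion} discusses the origins and the limits of the method. All proofs are in the supplementary material that follows.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of \eqref{eq:intro}.}
\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
Step & Existing proof & This article\\
\midrule
Means & Tauberian and Karamata theorems & one gamma integral\\
Variances & one computation per type of count & one deletion bound\\
Edges against nodes & de Bruijn conjugates & $\log N_t\sim2\log t$\\
Conclusion & asymptotic equivalence & error $O(t^{7/4})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Asymptotic notation.} The relation $f\sim g$ means $f/g\to1$, and limits are taken as $t\to\infty$ unless stated otherwise. Constants implied by $O(\cdot)$ may depend on the model parameters and on the degree $j$. In almost sure statements they may also be random. We write $\bbV$ for the variance and $\|Y\|_2=\bbE[Y^2]^{1/2}$.

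\section{Mixed Completely Random Measures}
\label{sec:model}

\subsection{Background on homogeneous CRMs}

Let $\rho\geq0$ satisfy $\int_0^\infty(1-e^{-w})\rho(w)\dd w<\infty$, and let $\{(W_i,\theta_i)\}$ be a Poisson process on $(0,\infty)^2$ with mean measure $\rho(w)\dd w\dd\theta$. The random measure $G=\sum_iW_i\delta_{\theta_i}$ is the homogeneous CRM with L\'evy intensity $\rho$. Its Laplace exponent is
\[
\psi(t)=\int_0^\infty(1-e^{-tw})\rho(w)\dd w.
\]
The basic example is the stable CRM of index $s\in(0,1)$, with intensity
\[
\rhoSt(w;s)=\frac{s}{\Gamma(1-s)}w^{-1-s}
\]
and Laplace exponent $t^s$.

\subsection{The mixed models}

Both of the following models are due to \citet{Kilian2025}.

\paragraph{Canonical model.} For $0\leq\tau<\alpha\leq1$, the mixed stable CRM averages the stable intensity over its index:
\begin{equation}
\rhoca(w)=\frac1{\alpha-\tau}\int_\tau^\alpha\rhoSt(w;s)\dd s,\qquad
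\psica(t)=\frac1{\alpha-\tau}\int_\tau^\alpha t^s\dd s.
\label{eq:canonical}
\end{equation}

\paragraph{Full model.} The mGG CRM has in addition a tilt $\beta\geq0$, a scale $c>0$ and a rate $\eta>0$:
\begin{equation}
\rhomix(w)=\frac\eta c\,\rhoca(w/c)\,e^{-\beta w/c},\qquad
\psimix(t)=\eta\{\psica(\beta+ct)-\psica(\beta)\}.
\label{eq:full}
\end{equation}

\section{Properties}
\label{sec:properties}

\subsection{Asymptotics of the L\'evy intensity and Laplace exponent}

The first statement identifies $\alpha$ as the index of variation. It is Proposition~3.1 of \citet{Kilian2025} and the starting point of their proof of \eqref{eq:intro}. Our proof of \eqref{eq:intro} does not use it. We include it because it follows in a few lines from Taylor's formula.

\begin{proposition}
\label{prop:levy}
The canonical model satisfies $\psica(t)\sim t^\alpha/\{(\alpha-\tau)\log t\}$ and
\begin{align*}
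(\alpha-\tau)\,w^{1+\alpha}\rhoca(w)&\underset{w\to0}{\sim}
\begin{cases}\log^{-2}(1/w)&\alpha=1,\\ \frac{\alpha}{\Gamma(1-\alpha)}\log^{-1}(1/w)&\alpha<1,\end{cases}\\
(\alpha-\tau)\,w^{1+\tau}\rhoca(w)&\underset{w\to\infty}{\sim}
\begin{cases}\log^{-2}(w)&\tau=0,\\ \frac{\tau}{\Gamma(1-\tau)}\log^{-1}(w)&\tau>0.\end{cases}
\end{align*}
The full model satisfies $\psimix(t)\sim\eta c^\alpha\psica(t)$ and
\[
\rhomix(w)\underset{w\to0}{\sim}\eta c^\alpha\rhoca(w),\qquad
\rhomix(w)\underset{w\to\infty}{\sim}\eta c^\tau e^{-\beta w/c}\rhoca(w).
\]
\end{proposition}

\subsection{Poisson tails and moments}

From here on we take the parameters of the graph model: $\alpha=1$, $\tau=0$, and arbitrary $\beta,c,\eta>0$. We abbreviate $\rho=\rhomix$ and $\psi=\psimix$. For an integer $j\geq1$, let
\[
q_j(y)=\bbP(\Poisson(y)\geq j)=\int_0^y\frac{v^{j-1}e^{-v}}{(j-1)!}\dd v.
\]
Both $q_j$ and $q_j'$ are Poisson probabilities, so both take values in $[0,1]$. Define
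\begin{equation}
P_j(s)=\prod_{i=1}^{j-1}\Big(1-\frac si\Big),\qquad
\Phi_j(x)=\eta\int_0^1(cx)^sP_j(s)\dd s,
\label{eq:Phi}
\end{equation}
where $P_1=1$. Up to a bounded error, $\Phi_j$ is the integral of a Poisson tail against $\rho$.

\begin{proposition}
\label{prop:tails}
Let $B=\Phi_1(\beta/c)$. For all $x>0$ and $j\geq1$,
\begin{equation}
0\leq\Phi_j(x)-\int_0^\infty q_j(xw)\rho(w)\dd w\leq B,
\qquad
\int_0^\infty(e^{\beta w/c}-1)\rho(w)\dd w=B.
\label{eq:tails}
\end{equation}
The moments $m=\int_0^\infty w\rho(w)\dd w$ and $m_2=\int_0^\infty w^2\rho(w)\dd w$ are finite, and
$m=\eta c\int_0^1s\beta^{s-1}\dd s$.
\end{proposition}

\section{Sparse network modelling}
\label{sec:graphs}

\subsection{mGG graph model}

We apply the construction of \citet{Caron2017} to the CRM $G$ with intensity $\rho$. Given $G$, two distinct atoms $i$ and $i'$ are joined with probability $1-e^{-2W_iW_{i'}}$, and atom $i$ carries a loop with probability $1-e^{-W_i^2}$, all independently. The graph $\mathcal G_t$ consists of the edges between atoms located in $(0,t]$, together with their endpoints. A loop adds one to the degree; the proofs are the same if it adds two.

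Write $N_t$ and $N_t^{(e)}$ for the numbers of nodes and edges of $\mathcal G_t$. Let $N_{t,j}$ count the nodes of degree exactly $j$, and $\tilde N_{t,j}$ those of degree at least $j$, so that $N_t=\tilde N_{t,1}$. The constants in \eqref{eq:intro} are
\[
\Wbar=\int_0^\infty\psi(2w)\rho(w)\dd w,\qquad
C=2m\eta c=\begin{cases}(\eta c)^2&\beta=1,\\[2pt]
2(\eta c)^2\,\dfrac{\beta^{-1}-1+\log\beta}{\log^2\beta}&\beta\neq1.\end{cases}
\]
Since $0<\psi(2w)\leq2mw$, we have $0<\Wbar\leq2m^2$.

\subsection{Properties}

The next three statements are the results of \citet{Kilian2025}, numbered as in their paper.

\begin{proposition}[Nodes and edges]
\label{prop:nodes}
Almost surely, $N_t\sim Ct^2/\log t$ and $N_t^{(e)}\sim\Wbar t^2/2$.
\end{proposition}

\begin{corollary}[Extreme sparsity]
\label{cor:sparse}
Almost surely,
\[
N_t^{(e)}\sim\frac{\Wbar}{4C}\,N_t\log N_t.
\]
In particular, $N_t^{(e)}/N_t\to\infty$, while $N_t^{(e)}/N_t^{1+\epsilon}\to0$ for every $\epsilon>0$.
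\end{corollary}

\begin{proposition}[Degree distribution]
\label{prop:degrees}
Almost surely, $N_{t,1}\sim Ct^2/\log t$ and, for every $j\geq2$,
\[
N_{t,j}\sim\frac{Ct^2}{j(j-1)\log^2t},\qquad
\frac{N_{t,j}}{N_{t,1}}\to0,\qquad
\frac{N_{t,j}}{\tilde N_{t,2}}\to\frac1{j(j-1)}.
\]
\end{proposition}

\subsection{An explicit approximation}

We deduce all three statements from one estimate.

\begin{theorem}
\label{thm:main}
Almost surely, $N_t^{(e)}=\Wbar t^2/2+O(t^{7/4})$ and, for every $j\geq1$,
\begin{equation}
\tilde N_{t,j}=\eta t\int_0^1(2mct)^s\prod_{i=1}^{j-1}\Big(1-\frac si\Big)\dd s+O(t^{7/4}).
\label{eq:main}
\end{equation}
\end{theorem}

Each of these counts has mean within $O(t^{3/2})$ of the stated main term (Lemma~\ref{lem:mean}). At integer times its standard deviation is also $O(t^{3/2})$ (Lemma~\ref{lem:variance}). As the counts increase with $t$, Chebyshev's inequality along the fourth powers finishes the proof.

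The integral in \eqref{eq:main} is elementary. With $L=\log(2mct)$, the cases $j=1,2$ read
\begin{equation}
N_t=\frac{Ct^2}{L}+O(t^{7/4}),\qquad \tilde N_{t,2}=\frac{Ct^2}{L^2}+O(t^{7/4}).
\label{eq:sharp}
\end{equation}
The proportion of nodes of degree one is therefore $1-1/L+O(t^{-1/4}\log t)$. It tends to one, but only at a logarithmic rate.

\section{Discussion}
\label{sec:discussion}

The tools used here are classical, and several have been applied to related problems. The integral formulas for expected counts in a graphex process are due to \citet{Veitch2015}. From \citet{Caron2023} we take the use of the monotone counts $\tilde N_{t,j}$ and the passage from variance bounds to almost sure limits. The same device appears in occupancy problems \citep{Gnedin2007}. The polynomial $P_j(s)$ is the tail of the distribution of \citet{Sibuya1979}, which is familiar from the block sizes of stable partitions.

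The variance estimate rests on the inequality of \citet{Efron1981} and \citet{Steele1986}, which \citet{BenHamou2017} used for occupancy counts. \citet[Proposition~6]{Xu2026} obtained variance bounds of order $t^3$ for the numbers of nodes and edges of a graphex process, using the fact that the influence of a point is controlled by its degree. They apply the Poisson Poincar\'e inequality to the conditional mean and the Efron--Stein inequality to the edges. Lemma~\ref{lem:variance} exploits the same fact. By deleting a unit interval of atoms at a time, it treats weights and edges in one step and needs no Poincar\'e inequality on Poisson space. It also covers every $\tilde N_{t,j}$. Storing the randomness of an edge with its later endpoint, as we do, is a standard device; see \citet{Last2021} for Poisson processes.

Our contribution is the reduction of the whole result to this one variance bound and one gamma integral, together with the resulting formula \eqref{eq:main}. The method depends on the counts being nearly quadratic. For a CRM with a small index of variation, an error of order $t^{7/4}$ would exceed the number of nodes. The finer and more general estimates of \citet{Caron2023} are not superseded in that regime.

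\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\LARGE\textbf{Supplementary material}}
\end{center}
\medskip

Section~\ref{sup:proofs} proves the statements of Sections~\ref{sec:properties} and~\ref{sec:graphs}. Section~\ref{sup:background} records the standard results that it uses. Integrals without limits are over $(0,\infty)$.

\section{Proofs}
\label{sup:proofs}

\subsection{Proofs of Section~\ref{sec:properties}}

\subsubsection{Proof of Proposition~\ref{prop:levy}}

For $t>1$ we have $\int_\tau^\alpha t^s\dd s=(t^\alpha-t^\tau)/\log t$, which gives the claim on $\psica$. Next, let $g(s)=s/\Gamma(1-s)=s(1-s)/\Gamma(2-s)$. This function is smooth on $[0,1]$ and positive on $(0,1)$, with $g(0)=g(1)=0$ and $g'(0)=-g'(1)=1$. Put $b=\alpha-\tau$ and, like \citet{Kilian2025}, substitute $s=\alpha-u$ or $s=\tau+u$ in \eqref{eq:canonical}:
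\[
b\,\rhoca(w)=w^{-1-\alpha}\int_0^bg(\alpha-u)e^{-u\log(1/w)}\dd u
=w^{-1-\tau}\int_0^bg(\tau+u)e^{-u\log w}\dd u.
\]
If $f$ is smooth on $[0,b]$, then $f(u)=f(0)+f'(0)u+O(u^2)$, and \eqref{eq:gamma} gives
\[
\int_0^bf(u)e^{-uL}\dd u=\frac{f(0)}L+\frac{f'(0)}{L^2}+O(L^{-3})\qquad\text{as }L\to\infty.
\]
Taking $f(u)=g(\alpha-u)$ and $f(u)=g(\tau+u)$ yields the four equivalents for $\rhoca$. The claims on the full model follow from \eqref{eq:full}, since a constant factor inside a diverging logarithm does not change its equivalent. \qed

\subsubsection{Proof of Proposition~\ref{prop:tails}}

The stable intensity has tail $\int_y^\infty\rhoSt(w;s)\dd w=y^{-s}/\Gamma(1-s)$. By Tonelli's theorem,
\[
\int q_j(xw)\rhoSt(w;s)\dd w
=\int\frac{v^{j-1}e^{-v}}{(j-1)!}\,\frac{(v/x)^{-s}}{\Gamma(1-s)}\dd v
=\frac{x^s\,\Gamma(j-s)}{(j-1)!\,\Gamma(1-s)}=x^sP_j(s).
\]
Hence the untilted intensity $\rho_0(w)=e^{\beta w/c}\rho(w)=\eta\int_0^1c^s\rhoSt(w;s)\dd s$ satisfies
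\[
\int q_j(xw)\rho_0(w)\dd w=\Phi_j(x).
\]
In particular, the nonnegative function
\[
\rho_0(w)-\rho(w)=(e^{\beta w/c}-1)\rho(w)=q_1(\beta w/c)\rho_0(w)
\]
has integral $B$. As $0\leq q_j\leq1$, both parts of \eqref{eq:tails} follow. The second part implies that $m$ and $m_2$ are finite. The formula for $m$ follows from $\int we^{-\beta w/c}\rhoSt(w;s)\dd w=s(\beta/c)^{s-1}$. \qed

\subsection{Proofs of Section~\ref{sec:graphs}}

Throughout, $(X_t,\mu(t))$ denotes either of the pairs
\[
\big(N_t^{(e)},\ \Wbar t^2/2\big)\qquad\text{or}\qquad\big(\tilde N_{t,j},\ t\,\Phi_j(2mt)\big),\quad j\geq1\text{ fixed}.
\]
Theorem~\ref{thm:main} asserts that $X_t=\mu(t)+O(t^{7/4})$ almost surely.

\subsubsection{Secondary lemmas}

\begin{lemma}[Means]
\label{lem:mean}
We have $\bbE[X_t]=\mu(t)+O(t^{3/2})$.
\end{lemma}

\begin{proof}
The expected number of loops in $\mathcal G_t$ is $t\int(1-e^{-w^2})\rho(w)\dd w\leq m_2t$, and erasing a loop changes $X_t$ by at most one. We may therefore erase all loops. Let $D_i$ be the resulting degree of atom $i$, equal to zero if it has no neighbor in $(0,t]$.

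An atom of weight $w$ is joined to each other atom, of weight $v$, independently with probability $1-e^{-2wv}$. The Mecke formula and thinning give, for any function $h\geq0$,
\[
\bbE\sum_{i:\,\theta_i\leq t}h(D_i)=t\int\bbE\big[h\big(\Poisson(t\psi(2w))\big)\big]\rho(w)\dd w.
\]
With $h(d)=d/2$, the expected number of edges is $\Wbar t^2/2$. With $h(d)=\mathbf 1_{\{d\geq j\}}$, the expected number of nodes of degree at least $j$ is $t\int q_j(t\psi(2w))\rho(w)\dd w$.

We now linearize $\psi$. From $0\leq y-(1-e^{-y})\leq y^2/2$ we get $0\leq2mw-\psi(2w)\leq2m_2w^2$. Since $q_j$ and $q_j'$ take values in $[0,1]$, and $\min(1,y)\leq\sqrt y$,
\[
0\leq q_j(2mtw)-q_j(t\psi(2w))\leq\min(1,2m_2tw^2)\leq w\sqrt{2m_2t}.
\]
Integrating against $t\rho(w)\dd w$ and using \eqref{eq:tails}, we obtain
\[
\Big|t\int q_j(t\psi(2w))\rho(w)\dd w-t\,\Phi_j(2mt)\Big|\leq m\sqrt{2m_2}\,t^{3/2}+Bt.\qedhere
\]
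\end{proof}

\begin{lemma}[Variances]
\label{lem:variance}
The constant $K=\|N_2^{(e)}\|_2$ is finite, and $\bbV[X_n]\leq4K^2n^3$ for every integer $n\geq1$.
\end{lemma}

\begin{proof}
Let $S=G((0,2])$. Given $G$, the count $N_2^{(e)}$ is a sum of independent Bernoulli variables whose means add up to at most $S^2$. Hence $K^2\leq\bbE[S^2+S^4]$. This is finite, because Campbell's formula and \eqref{eq:tails} give $\bbE[e^{\beta S/c}]=e^{2B}$.

Call the atoms located in $(k-1,k]$ block $k$, and label them $(k,1),(k,2),\dots$ by decreasing weight. Attach an independent uniform variable on $[0,1]$ to each unordered pair of labels, equal labels included. Draw an edge when this variable is below the connection probability. Let $\xi_k$ consist of the atoms of block $k$ and the uniform variables of the pairs $\{(k,a),(l,b)\}$ with $l\leq k$. Then $\xi_1,\dots,\xi_n$ are independent and determine $\mathcal G_n$.

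Let $M_{kl}$ be the number of edges between blocks $k$ and $l$. It has the law of $M_{11}$ or of $M_{12}$, both of which are at most $N_2^{(e)}$. Thus $\|M_{kl}\|_2\leq K$, and $X_n\leq2\sum_{k,l\leq n}M_{kl}$ is square integrable.

Let $X^{(k)}$ be the value of the count $X_n$ after all edges meeting block $k$ are deleted. Atoms of degree zero are not counted, so $X^{(k)}$ is a function of $(\xi_l)_{l\neq k}$. Deleting one edge changes at most two degrees, and so changes the count by at most two. Therefore
\[
\|X_n-X^{(k)}\|_2\leq2\sum_{l=1}^n\|M_{kl}\|_2\leq2Kn.
\]
Lemma~\ref{lem:ES} now gives $\bbV[X_n]\leq n(2Kn)^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

By the two lemmas, $\bbE[(X_n-\mu(n))^2]=O(n^3)$. For $t_k=k^4$, Chebyshev's inequality gives
\[
\bbP\big(|X_{t_k}-\mu(t_k)|>k^7\big)=O(k^{12}/k^{14})=O(k^{-2}).
\]
By the Borel--Cantelli lemma, $X_{t_k}-\mu(t_k)=O(k^7)$ almost surely.

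The function $\mu$ is a mixture of the powers $t^{1+s}$, $0\leq s\leq1$, under a finite positive measure. So $0\leq\mu'(t)=O(t)$ for $t\geq1$, and $\mu(t_{k+1})-\mu(t_k)=O(k^4\cdot k^3)=O(k^7)$. Since the graphs $\mathcal G_t$ are nested, $X_t$ is nondecreasing. For $t_k\leq t\leq t_{k+1}$ we thus have
\[
X_{t_k}-\mu(t_{k+1})\leq X_t-\mu(t)\leq X_{t_{k+1}}-\mu(t_k),
\]
and both bounds are $O(k^7)=O(t^{7/4})$. There are countably many pairs $(X_t,\mu(t))$, so the conclusion holds for all of them on one event of probability one. \qed

\subsubsection{Proof of Proposition~\ref{prop:nodes}, Corollary~\ref{cor:sparse} and Proposition~\ref{prop:degrees}}

We work on the event of Theorem~\ref{thm:main}, where $N_t^{(e)}\sim\Wbar t^2/2$. Let $L=\log(2mct)\sim\log t$. The substitution $s=1-u$ turns \eqref{eq:main} into
\[
\tilde N_{t,j}=Ct^2\int_0^1P_j(1-u)\,e^{-uL}\dd u+O(t^{7/4}).
\]
Here $P_1(1-u)=1$ and $P_2(1-u)=u$. As $e^{-L}=O(1/t)$, \eqref{eq:gamma} gives \eqref{eq:sharp}, and Proposition~\ref{prop:nodes} follows. Taking logarithms, $\log N_t\sim2\log t$. Hence $N_t\log N_t\sim2Ct^2$, which proves Corollary~\ref{cor:sparse}.

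By \eqref{eq:sharp}, $N_{t,1}=N_t-\tilde N_{t,2}\sim Ct^2/\log t$. For $j\geq2$ and $u\in[0,1]$,
\[
P_j(1-u)=\frac{u(u+1)\cdots(u+j-2)}{(j-1)!}=\frac u{j-1}+O(u^2).
\]
Using \eqref{eq:gamma} again, and then $N_{t,j}=\tilde N_{t,j}-\tilde N_{t,j+1}$, we find
\[
\frac{\log^2t}{Ct^2}\,\tilde N_{t,j}\to\frac1{j-1},\qquad
\frac{\log^2t}{Ct^2}\,N_{t,j}\to\frac1{j-1}-\frac1j=\frac1{j(j-1)}.
\]
Dividing by the equivalents of $N_{t,1}$ and $\tilde N_{t,2}$ gives the remaining claims of Proposition~\ref{prop:degrees}. \qed

\section{Useful identities and results}
\label{sup:background}

\subsection{Poisson processes}

Let $\Pi$ be a Poisson process on $(0,\infty)^2$ with $\sigma$-finite diffuse mean measure $\Lambda$. For measurable functions $f$, $F$ and $p$, the following hold; see \citet[Section~3.2]{Kingman1993} and \citet[Chapters~4 and~5]{Last2017}.
\begin{itemize}
\item \emph{Campbell's formula.} If $f\geq0$ and $\int(e^f-1)\dd\Lambda<\infty$, then
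\[
\bbE\exp\Big(\sum_{x\in\Pi}f(x)\Big)=\exp\Big(\int(e^f-1)\dd\Lambda\Big).
\]
\item \emph{Mecke formula.} If $F\geq0$, then
\[
\bbE\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\bbE[F(x,\Pi)]\,\Lambda(\mathrm dx).
\]
\item \emph{Thinning.} If each point $x$ is kept independently with probability $p(x)$, and $\int p\dd\Lambda<\infty$, then the number of points kept is Poisson with mean $\int p\dd\Lambda$.
\end{itemize}
Integrals against $\Lambda$ are over the whole of $(0,\infty)^2$.

\subsection{The Efron--Stein inequality}

We recall the inequality with its standard martingale proof; see \citet[Section~3.1]{Boucheron2013}.

\begin{lemma}
\label{lem:ES}
Let $X$ be a square integrable function of independent random elements $\xi_1,\dots,\xi_n$. For each $k$, let $X^{(k)}$ be a square integrable function of $(\xi_l)_{l\neq k}$. Then $\bbV[X]\leq\sum_{k=1}^n\|X-X^{(k)}\|_2^2$.
\end{lemma}

\begin{proof}
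The maps $\Delta_kY=\bbE[Y\mid\xi_1,\dots,\xi_k]-\bbE[Y\mid\xi_1,\dots,\xi_{k-1}]$ are orthogonal projections of $L^2$ onto mutually orthogonal subspaces, and $\sum_k\Delta_kX=X-\bbE[X]$. By independence, $\Delta_kX^{(k)}=0$. Hence
\[
\bbV[X]=\sum_k\|\Delta_k(X-X^{(k)})\|_2^2\leq\sum_k\|X-X^{(k)}\|_2^2.\qedhere
\]
\end{proof}

\subsection{A truncated gamma integral}

For fixed $b>0$ and a fixed integer $r\geq0$, as $L\to\infty$,
\begin{equation}
\int_0^bu^re^{-uL}\dd u=\frac{r!}{L^{r+1}}-e^{-bL}\int_0^\infty(b+v)^re^{-vL}\dd v=\frac{r!}{L^{r+1}}+O(e^{-bL}).
\label{eq:gamma}
\end{equation}

\end{document}
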